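\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{\textbf{On the threshold for uniform boundedness\\ of sequential social learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the herding model with two equally likely states, two actions and conditionally iid signals. Suppose that, in either state and for every $k$, a wrong herd formed by the first $k$ individuals is broken by the next one with probability at least $\psi/(k+1)$. We show that this guarantees learning at a rate uniform over information structures if and only if $\psi>1/4$. As $\psi$ decreases to $1/4$, the best uniform time to learn, at a fixed small error probability, is of exact order $\exp(\pi/\sqrt{\psi-1/4})$.

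The threshold is the constant in Hardy's inequality. We prove that the probabilities with which an initial correct herd continues obey a discrete Hardy inequality and, up to closure, no other restriction. Two further sharp bounds follow. Under every information structure the first $n$ individuals are all correct with probability at least $n^{-1/4}/10$. And when the first individual is equally accurate in both states, the expected time to learn is at most an absolute constant times the $4/3$ power of the expected time of the first correct action. Neither exponent can be improved.
\end{abstract}

\section{Introduction}

Individuals who act in sequence, and see what their predecessors did, may all come to copy one wrong action \citep{Ban,BHW}. With unbounded private beliefs such a herd is eventually broken and the correct action prevails \citep{SS}. The time this takes, however, depends on the information structure and can be arbitrarily long.

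\citet{Kav} asks for classes of information structures that share one bound on this time. His criterion refers to the history in which the first $k$ individuals all act alike. Take the probability that the next individual deviates when that herd is wrong, and subtract the probability that she deviates when it is correct. A structure is $(\psi,\nu)$-informative if the difference exceeds $\psi/(k+1)^{\nu}$ for all $k$, where $\psi,\nu\in(0,1)$. For these classes he states uniform bounds on the time to learn, on the time of the first correct action and on the number of mistakes.

We ask how far such a criterion can be weakened. Is it enough that wrong herds are broken often, with no comparison to correct herds, and if so, how often? A high rate of deviation need not mean that anything is being learned. When signals are very weak, right and wrong herds are broken at nearly the same rate, and actions keep changing while the public belief stays near the prior.

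It turns out that such uninformative dissent has a universal ceiling. In a herd of length $k$ it can be sustained at the rate $1/(4k)$, and at no larger multiple of $1/k$. Any faster rate of deviation must carry information.

\subsection{Results}

All results concern two equally likely states, two actions and conditionally iid signals. We call a structure $(\psi,\nu)$-\emph{corrective} if, in each state, an initial wrong herd of length $k$ is broken by the next individual with probability at least $\psi/(k+1)^{\nu}$.

Theorem~\ref{t:main} locates the boundary of uniform learning. At $\nu=1$ the class learns uniformly exactly when $\psi>1/4$. For $1/4<\psi\le1/2$, the worst-case probability of a mistake at or after time $k$ is, up to absolute constants,
\[
\min\Big\{1,\ \big(e^{\pi/\sqrt{\psi-1/4}}\big/k\big)^{\psi}\Big\}.
\]
For $\nu<1$ every $\psi>0$ suffices, and this probability is stretched-exponentially small (Theorem~\ref{t:sub}).

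The reason is a Hardy inequality, which holds for every information structure and characterizes, up to closure, the ways in which an initial correct herd can end (Theorem~\ref{t:hardy}). It implies that the smallest possible probability of $n$ correct actions at the start is of order $n^{-1/4}$ (Theorem~\ref{t:unan}). It also gives a sharp distribution-free relation, with exponent $4/3$, between the first correct action and the time to learn, provided the first individual is equally accurate in both states (Theorem~\ref{t:eff}).

\subsection{Related literature}

The closest work is \citet{Kav}, from which we take the question of uniformity and the idea of a two-parameter condition along a unanimous history. His condition is stated along one such history. We impose ours along both, because the wrong herds of the two states are broken by opposite tails of the signal. We use none of his theorems; see Section~\ref{s:concl}.

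Other studies of speed fix the information structure. \citet{HMT} show that the public log-likelihood ratio grows sublinearly, and that the expected time to learn is finite when private log-likelihood ratios have polynomial tails. \citet{RV} introduce the time of the first correct action and the number of mistakes as measures of efficiency. Under assumptions on the signal distribution, they characterize when their expectations are finite. \citet{ABMPT} and \citet{BHJ} study that criterion under misspecification and under a planner's intervention. It is known from this literature that an immediate correct herd has positive probability for each fixed structure. To our knowledge, no sharp bound common to all structures was known, nor any quantitative distribution-free comparison of the two efficiency measures. Deviation rates of order $1/k$ also appear in \citet{PRSS}, where they are exogenous.

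We borrow several techniques. The decomposition into runs and the use of discrete likelihood ratios in examples follow \citet{HMT}. Lemma~\ref{l:err}(b) is a form of the improvement principle of \citet{ADLO}. Deriving a Hardy inequality from a positive supersolution is classical; see \citet{KPP} for the discrete half-line. The role of $1/4$ in the equation $x''+\psi x/t^2=0$ belongs to classical oscillation theory \citep{Hille}, and the scale $\exp(\pi/\sqrt{\psi-1/4})$ is familiar from inverse-square potentials \citep{KLSS}. Our contribution is to find this structure in the herding model and to derive the matching bounds.

\section{Model}

The state is $H$ or $L$, each with probability $1/2$. Individuals $k=1,2,\dots$ choose actions $a_k\in\{1,2\}$. Action 2 is correct in state $H$ and action 1 in state $L$. Each individual sees all earlier actions and maximizes her probability of being correct. We write $P^H,P^L$ for the conditional probabilities and $P$ for their average. The letters $c,C$ denote positive absolute constants, which may change from line to line.

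\emph{Private belief}: Given the state, private beliefs $p$ are iid with cdf $F^H$ or $F^L$. A \emph{pair} $(F^L,F^H)$ always consists of distinct, mutually absolutely continuous distributions. We do not assume continuity or unbounded beliefs. With $X=\log(p/(1-p))$, Bayes' rule says that $P^H(X\in D)=E^L[e^X;X\in D]$ for Borel sets $D$.

\emph{Public belief}: Let $q_k$ be the probability of $H$ given $a_1,\dots,a_k$, and let $\Lambda_k=\log(q_k/(1-q_k))$. Individual $k+1$ takes action 2 if and only if $\Lambda_k+X_{k+1}>0$, so ties go to action 1. Consequently $\Lambda_k>0$ if $a_k=2$, and $\Lambda_k\le0$ if $a_k=1$.

\emph{Transitions}: For $y\ge0$ put
\[
\alpha(y)=P^H(X>-y),\qquad \beta(y)=P^L(X>-y),\qquad d(y)=\log\frac{\alpha(y)}{\beta(y)}.
\]
The ratios $\alpha/\beta$ and $(1-\alpha)/(1-\beta)$ are the $P^L$-conditional means of $e^X$ on $\{X>-y\}$ and $\{X\le-y\}$. Hence both are nonincreasing in $y$ where defined, $d\ge0$, $d(0)>0$, and
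\begin{equation}\label{e:tail}
1-\alpha(y)\le e^{-y}(1-\beta(y)).
\end{equation}

\emph{Unanimous history}: After $k$ actions all equal to 2, the public log-likelihood ratio is $\lambda_k$, where $\lambda_0=0$ and $\lambda_{k+1}=\lambda_k+d(\lambda_k)$. Write $\alpha_k,\beta_k,d_k$ for the values of $\alpha,\beta,d$ at $\lambda_k$, and set
\[
\tilde l_k=e^{-\lambda_k},\qquad \Delta_k=\alpha_k-\beta_k,\qquad A_k=\prod_{j<k}\alpha_j,\qquad B_k=\prod_{j<k}\beta_j=\tilde l_kA_k.
\]
Thus $1-\alpha_k$ is the probability that the herd is broken when it is correct, and $1-\beta_k$ is the probability when it is wrong. Since $d_k$ is nonincreasing,
\begin{equation}\label{e:basic}
\beta_k\le e^{-d_k},\qquad \Delta_k\le d_k\le \frac{\lambda_{k+1}}{k+1}.
\end{equation}

Primes denote the same objects for a herd on action 1, so $\alpha'(y)=P^L(X\le y)$ and $\beta'(y)=P^H(X\le y)$. Every general statement below has a primed version with the same proof. Note that $\alpha_0'=1-\beta_0$ and $\Delta_0'=\Delta_0>0$.

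A pair is \emph{balanced} if $\alpha_0=\alpha_0'$, that is, if the first individual is equally accurate in both states. In that case $\alpha_0>1/2$, $d_0'=d_0$ and $\Delta_0=\tanh(d_0/2)$. A pair is \emph{symmetric} if $\alpha_k=\alpha'_k$ and $\beta_k=\beta'_k$ for all $k$.

\subsection{Asymptotic learning}

Let $\tau$ be the time of the first correct action, $T_1$ the time of the first mistake, and $N$ the number of mistakes. The \emph{time to learn} $T$ is the first time from which all actions are correct. Then
\[
P(\tau>k)=\tfrac12(B_k+B_k'),\qquad P(T_1>k)=\tfrac12(A_k+A'_k),
\]
and $N\ge k$ implies $T>k$. Let $\rho_k$ be the probability that $a_k$ is wrong, with $\rho_0=1/2$. Since the sign of $\Lambda_k$ agrees with $a_k$, we have $\rho_k=E[\min(q_k,1-q_k)]$.

\section{Uniform estimation}

\begin{defn}
Let $\psi\in(0,1)$ and $\nu\in(0,1]$. A pair is $(\psi,\nu)$-\emph{corrective} if
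\[
\min\{1-\beta_k,\ 1-\beta_k'\}\ \ge\ \frac{\psi}{(k+1)^{\nu}}\qquad\text{for all }k\ge0.
\]
Let $S_k(\psi,\nu)$ be the supremum of $P(T>k)$ over these pairs. The class \emph{learns uniformly} if $S_k(\psi,\nu)\to0$.
\end{defn}

Kavaler's condition is $\Delta_k>\psi/(k+1)^\nu$. As $1-\beta_k\ge\Delta_k$, a pair that meets it along both unanimous histories is corrective. For $\psi>1/4$ put
\[
\omega=\sqrt{\psi-1/4},\qquad R=R(\psi)=e^{\pi/\omega}.
\]

\begin{thm}\label{t:main}
For all $k\ge1$:
\begin{enumerate}
\item[(a)] if $0<\psi\le1/4$, then $S_k(\psi,1)\ge1/2$;
\item[(b)] if $1/4<\psi<1$, then $S_k(\psi,1)\le C\min\{1,(R/k)^{\psi}\}$;
\item[(c)] if $1/4<\psi\le1/2$, then $S_k(\psi,1)\ge c\min\{1,(R/k)^{\psi}\}$.
\end{enumerate}
Parts (a) and (c) hold already over symmetric pairs with unbounded beliefs.
\end{thm}

In words, for $\psi\le1/4$ no date is late enough for the whole class, although each member learns. For larger $\psi$ a common date exists, and parts (b) and (c) determine it. Let $K(\psi,\epsilon)$ be the least $k$ with $S_k(\psi,1)\le\epsilon$. Solving the two bounds for $k$, and using $1/\psi<4$, gives the following.

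\begin{cor}
There is an absolute $\epsilon_0>0$ such that for all $1/4<\psi\le1/2$ and $0<\epsilon<\epsilon_0$,
\[
c\,\epsilon^{-1/\psi}\exp\frac{\pi}{\sqrt{\psi-1/4}}\ \le\ K(\psi,\epsilon)\ \le\ C\,\epsilon^{-1/\psi}\exp\frac{\pi}{\sqrt{\psi-1/4}}.
\]
\end{cor}

The next theorem covers the range of parameters in \citet{Kav}.

\begin{thm}\label{t:sub}
For all $\psi,\nu\in(0,1)$ and $k\ge1$, $\ S_k(\psi,\nu)\le10\,k^{1/4}\exp(-\psi k^{1-\nu})$.
\end{thm}

The threshold marks exactly where the subtraction in Kavaler's criterion starts to matter. If $\Delta_k,\Delta_k'\ge\psi/(k+1)$ for all $k$, then $\lambda_k,\lambda_k'\ge\psi\log(k+1)$, and Lemma~\ref{l:err} gives uniform learning for every $\psi>0$. So the subtraction can be dropped when $\nu<1$, or when $\nu=1$ and $\psi>1/4$, but not when $\nu=1$ and $\psi\le1/4$.

\section{Hardy characterization}

\begin{defn}
A nonnegative sequence $(w_k)_{k\ge1}$ is a \emph{Hardy weight} if
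\[
\sum_{k\ge1}w_kf_k^2\ \le\ \sum_{k\ge1}(f_k-f_{k-1})^2
\]
for every real sequence $(f_k)_{k\ge0}$ with $f_0=0$.
\end{defn}

Hardy's classical inequality says that $\psi/k^2$ is such a weight if and only if $\psi\le1/4$. Given a pair, define its \emph{herd weight} by $w_k=1-\alpha_{k-1}/\alpha_k$.

\begin{thm}\label{t:hardy}
(a) The herd weight of every pair is a Hardy weight, and $\alpha_k=\prod_{j>k}(1-w_j)$ for all $k\ge0$.

(b) Every Hardy weight is a termwise limit of herd weights.
\end{thm}

The herd weight thus determines the law of $T_1$ in state $H$, and Hardy's inequality describes the closure of the set of possible herd weights. The link comes from the inequality
\begin{equation}\label{e:super}
2\lambda_k-\lambda_{k-1}-\lambda_{k+1}\ \ge\ w_k\lambda_k\qquad(k\ge1),
\end{equation}
which says that the public log-likelihood ratio is a positive supersolution of a discrete Schr\"odinger equation.

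\begin{cor}\label{c:haz}
For any pair let $h_k=1-\alpha_k$. For every nondecreasing $f$ with $f_0=0$,
\begin{equation}\label{e:haz}
\sum_{k\ge0}h_k(f_{k+1}^2-f_k^2)\le\sum_{k\ge0}(f_{k+1}-f_k)^2.
\end{equation}
In particular $h_k\le1/(k+1)$ for all $k\ge0$, and $\sum_{k<n}h_k\le1+\frac14\log n$ for all $n\ge1$.
\end{cor}

In words, after $k$ correct actions at the start, the next individual errs with probability at most $1/(k+1)$, and on average no more than about a quarter of this is possible.

\begin{thm}\label{t:unan}
For every pair and every $n\ge1$,
\[
P(a_1,\dots,a_n\text{ are all correct})\ \ge\ \tfrac1{10}\,n^{-1/4}.
\]
For every $n$ there is a symmetric pair with unbounded beliefs, depending on $n$, for which this probability is at most $\frac35n^{-1/4}$.
\end{thm}

\section{Efficiency}

By Theorem~\ref{t:sub}, all moments of $\tau$, $N$ and $T$ are bounded uniformly over the $(\psi,\nu)$-corrective pairs, for all $\psi,\nu\in(0,1)$. By comparison, \citet[Theorems 7 and 8]{Kav} assumes smoothness in order to bound the mean of $N$, and restricts $\psi$ and $\nu$ in order to bound the mean of $T$.

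For balanced pairs the criterion can be dispensed with altogether. A uniform bound on the mean of $\tau$ already yields the other two.

\begin{thm}\label{t:eff}
(a) Every balanced pair satisfies $E[N]\le E[T]\le C\,E[\tau]^{4/3}$.

(b) There are symmetric pairs with unbounded beliefs for which $E[\tau]$ is finite and arbitrarily large, and $E[N]\ge c\,E[\tau]^{4/3}$.
\end{thm}

Finiteness of one mean therefore implies finiteness of the others, with no regularity assumption on a balanced pair. The means need not be of the same order, because the first correct action may come by chance, long before anything is known.

\section{Concluding remarks}\label{s:concl}

The constant $1/4$, the scale $R(\psi)$ and the exponents in Theorems~\ref{t:main}, \ref{t:unan} and \ref{t:eff} are sharp. We have not optimized the absolute constants. We make no claim about unbalanced pairs in Theorem~\ref{t:eff}, or about more than two states or actions.

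Our route differs from that of \citet{Kav}, who seeks to extend the active supermartingales of \citet{FL} to processes making a relative jump larger than $b_k=\psi k^{-\nu}$ with probability larger than $b_k$. That property alone cannot reach our range of parameters. Take $\psi<1/2$, and multiply independent factors equal to $1+2b_k$ and $1-2b_k$ with probability $b_k$ each, and to 1 otherwise. The product is a positive martingale with the stated property, and its second moment is at most $\prod_k(1+8b_k^3)$. For $\nu>1/3$ this is finite, so the limit has mean one. Hence Theorem~5 of that paper, as stated in the 2019 version, fails for $\nu>1/3$. The bounds proved here rest on the equilibrium relation \eqref{e:super} instead.

\begin{thebibliography}{99}\small
\bibitem[Acemoglu et al.(2011)]{ADLO} D. Acemoglu, M. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. \emph{Review of Economic Studies} 78, 2011.
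\bibitem[Arieli et al.(2025)]{ABMPT} I. Arieli, Y. Babichenko, S. M\"uller, F. Pourbabaee and O. Tamuz. The hazards and benefits of condescension in social learning. \emph{Theoretical Economics} 20, 2025.
\bibitem[Banerjee(1992)]{Ban} A. Banerjee. A simple model of herd behavior. \emph{Quarterly Journal of Economics} 107, 1992.
\bibitem[Bikhchandani et al.(1992)]{BHW} S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy} 100, 1992.
\bibitem[Brandl et al.(2026)]{BHJ} F. Brandl, W. Huang and A. Jain. On the inefficiency of social learning. arXiv:2602.08812, 2026.
\bibitem[Fudenberg and Levine(1992)]{FL} D. Fudenberg and D. Levine. Maintaining a reputation when strategies are imperfectly observed. \emph{Review of Economic Studies} 59, 1992.
\bibitem[Hann-Caruthers et al.(2018)]{HMT} W. Hann-Caruthers, V. Martynov and O. Tamuz. The speed of sequential asymptotic learning. \emph{Journal of Economic Theory} 173, 2018.
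\bibitem[Hille(1948)]{Hille} E. Hille. Non-oscillation theorems. \emph{Transactions of the American Mathematical Society} 64, 1948.
\bibitem[Kaplan et al.(2009)]{KLSS} D. Kaplan, J.-W. Lee, D. Son and M. Stephanov. Conformality lost. \emph{Physical Review D} 80, 2009.
\bibitem[Kavaler(2019)]{Kav} I. Kavaler. On uniform boundedness of sequential social learning. arXiv:1911.04752, 2019.
\bibitem[Keller et al.(2018)]{KPP} M. Keller, Y. Pinchover and F. Pogorzelski. An improved discrete Hardy inequality. \emph{American Mathematical Monthly} 125, 2018.
\bibitem[Peres et al.(2020)]{PRSS} Y. Peres, M. R\'acz, A. Sly and I. Stuhl. How fragile are information cascades? \emph{Annals of Applied Probability} 30, 2020.
\bibitem[Rosenberg and Vieille(2019)]{RV} D. Rosenberg and N. Vieille. On the efficiency of social learning. \emph{Econometrica} 87, 2019.
\bibitem[Smith and S{\o}rensen(2000)]{SS} L. Smith and P. S{\o}rensen. Pathological outcomes of observational learning. \emph{Econometrica} 68, 2000.
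\end{thebibliography}

\section*{APPENDIX}
\appendix

\section{Proofs of the uniform bounds}

\subsection{Runs and mistakes}

A run of action 2 that starts from the public log-likelihood ratio $y\ge0$ follows $y_0=y$, $y_{j+1}=y_j+d(y_j)$. Put
\[
A_j(y)=\prod_{i<j}\alpha(y_i),\qquad B_j(y)=e^{-y}\prod_{i<j}\beta(y_i)=e^{-y_j}A_j(y).
\]
For $y=0$ these are $A_j$ and $B_j$.

\begin{lem}\label{l:run}
(a) $A_j(y)-B_j(y)$ is nondecreasing in $j$, and $A_j(y)\ge\max\{1-e^{-y},\Delta_0\}$ for all $j$.

(b) $\lambda_j-d_0\le y_j\le y+\lambda_j+d_0$ for all $j$.
\end{lem}

\begin{proof}
(a) The increment is $B_j(y)(1-\beta(y_j))-A_j(y)(1-\alpha(y_j))$, which is nonnegative by \eqref{e:tail}. At $j=0$ the difference is $1-e^{-y}$. At $j=1$ it is
\[
\alpha(y)-e^{-y}\beta(y)=\max_D\big\{P^H(X\in D)-e^{-y}P^L(X\in D)\big\}\ge\Delta_0.
\]

(b) We show $y_j\ge\lambda_{j+1}-d_0$ by induction. If $y_j\le\lambda_{j+1}$, then $y_{j+1}\ge y_j+d_{j+1}\ge\lambda_{j+2}-d_0$. Otherwise $y_{j+1}>\lambda_{j+1}\ge\lambda_{j+2}-d_0$. The upper bound also follows by induction: if $y_j\ge\lambda_j$ then $y_{j+1}\le y_j+d_j$, and otherwise $y_{j+1}\le\lambda_j+d_0$.
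\end{proof}

\begin{lem}\label{l:err}
(a) $P(T>k)\le2\rho_k$ for $k\ge1$.

(b) Given $m,m'\ge0$, let $b=\min\{1-\beta_m,1-\beta'_{m'}\}$ and $\ell=\max\{\tilde l_m,\tilde l'_{m'}\}$. Then $\rho_{k+1}\le\rho_k-b(\rho_k-\ell)^+$ for all $k\ge0$. Hence $\rho_k$ is nonincreasing, and $\rho_{k+j}\le\ell+(1-b)^j\rho_k$.
\end{lem}

\begin{proof}
Condition on the first $k$ actions and let $u=\min(q_k,1-q_k)$.

(a) Say $a_k=2$. The state is $L$ with probability $u$. By Lemma~\ref{l:run}(a), the probability that the state is $H$ and the run ever ends is at most $(1-u)e^{-\Lambda_k}=u$. Now take expectations.

(b) Say $\Lambda_k\ge0$. Individual $k+1$ could take action 2 regardless of her signal, and err with probability $u$. She could also take action 1 exactly when $X\le-\lambda_m$. By \eqref{e:tail} she would then err with probability
\[
u\beta_m+(1-u)(1-\alpha_m)\le u-(1-\beta_m)(u-\tilde l_m).
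\]
So her optimal choice errs with probability at most $u-b(u-\ell)^+$. The same holds if $\Lambda_k<0$. Take expectations and apply Jensen's inequality.
\end{proof}

\subsection{The Hardy inequality}

\begin{proof}[\textbf{Proof of Theorem \ref{t:hardy}(a)}]
The sequence $\alpha_k$ is nondecreasing, so $w_k\ge0$. It tends to 1 because $A_k\ge\Delta_0$. This gives the product formula.

Let $k\ge1$. Signals in $(-\lambda_k,-\lambda_{k-1}]$ have $e^X\le e^{-\lambda_{k-1}}$. Since $\beta_j=e^{-d_j}\alpha_j$,
\[
\alpha_k-\alpha_{k-1}\le e^{-\lambda_{k-1}}(\beta_k-\beta_{k-1})=\alpha_ke^{-\lambda_{k-1}-d_k}-\alpha_{k-1}e^{-\lambda_k}.
\]
Rearranging,
\[
w_k\le\frac{e^{d_{k-1}-d_k}-1}{e^{\lambda_k}-1}\le\frac{d_{k-1}-d_k}{\lambda_k}.
\]
The second inequality holds because $0\le d_{k-1}-d_k\le\lambda_k$ and $(e^t-1)/t$ is increasing. This is \eqref{e:super}.

Now let $f_0=0$, and put $g_0=0$ and $g_k=f_k^2/\lambda_k$ for $k\ge1$. We claim that $d_{k-1}(g_k-g_{k-1})\le(f_k-f_{k-1})^2$. This is clear if $k=1$ or $d_{k-1}=0$. Otherwise it is the Cauchy--Schwarz inequality
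\[
\frac{f_k^2}{\lambda_{k-1}+d_{k-1}}\le\frac{f_{k-1}^2}{\lambda_{k-1}}+\frac{(f_k-f_{k-1})^2}{d_{k-1}}.
\]
Summation by parts gives, for every $n$,
\[
\sum_{k=1}^nw_kf_k^2\le\sum_{k=1}^n(d_{k-1}-d_k)g_k=\sum_{k=1}^nd_{k-1}(g_k-g_{k-1})-d_ng_n\le\sum_{k=1}^n(f_k-f_{k-1})^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:haz}}]
The product formula gives $h_k\le\sum_{j>k}w_j$. So the left side of \eqref{e:haz} is at most $\sum_jw_jf_j^2$, and \eqref{e:haz} follows. Since $h_k$ is nonincreasing, the choice $f_j=\min(j,k+1)$ gives $(k+1)^2h_k\le k+1$. For the last claim take $f_j=\sqrt{\min(j,n)}$, and note that $(\sqrt j-\sqrt{j-1})^2\le\int_{j-1}^j\frac{dt}{4t}$ for $j\ge2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:unan}, lower bound}]
For $k\ge1$ the bound $h_k\le1/(k+1)$ gives
\[
-\log(1-h_k)\le h_k+\frac{h_k^2}{2(1-h_k)}\le h_k+\frac1{2k(k+1)}.
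\]
Summing and using Corollary~\ref{c:haz},
\begin{equation}\label{e:An}
A_n\ge\alpha_0e^{-3/2}n^{-1/4}\ge\tfrac15\alpha_0n^{-1/4}.
\end{equation}
Average this with its primed version, and use $\alpha_0+\alpha_0'=1+\Delta_0>1$.
\end{proof}

\subsection{Uniform rates}

\begin{proof}[\textbf{Proof of Theorem \ref{t:sub}}]
By \eqref{e:basic} and Corollary~\ref{c:haz},
\[
\lambda_k\ge\sum_{j<k}\Delta_j=\sum_{j<k}(1-\beta_j)-\sum_{j<k}h_j\ge\psi k^{1-\nu}-1-\tfrac14\log k,
\]
and likewise for $\lambda_k'$. Apply Lemma~\ref{l:err}(b) with $m=m'=k$. Here $bk\ge\psi k/(k+1)^\nu\ge\psi k^{1-\nu}-1$, so
\[
\rho_k\le\ell+\tfrac12e^{-bk}\le\tfrac32e\,k^{1/4}\exp(-\psi k^{1-\nu}).
\]
Lemma~\ref{l:err}(a) finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}(b)}]
Fix a $(\psi,1)$-corrective pair, and let $n=\lfloor R\rfloor$.

\emph{Step 1: growth.} Put $Y_k=e^{\lambda_k}-1=(A_k-B_k)/B_k$. By Lemma~\ref{l:run}(a), for $1\le j\le m$,
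\begin{equation}\label{e:grow}
Y_m\ge Y_j\frac{B_j}{B_m}\ge Y_j\exp\Big(\psi\sum_{i=j+1}^m\frac1i\Big)\ge Y_j\Big(\frac{m+1}{j+1}\Big)^{\psi}.
\end{equation}

\emph{Step 2: a test function.} Let $\varphi(s)=\sin(\omega s)/\omega$ and $\Phi(t)=\sqrt t\,\varphi(\log t)$. Then $\Phi(1)=0$ and $\Phi''=-\psi\Phi/t^2$. The function $\Phi$ increases from $t=1$ up to the point $t_*\in(1,R)$ at which $\tan(\omega\log t_*)=-2\omega$. There $\Phi'(t_*)=0$ and $\Phi(t_*)^2=t_*/\psi$. Integrating by parts twice,
\[
\int_1^{t_*}\frac\psi t(\Phi^2)'\,dt=1+\int_1^{t_*}\frac{\psi\Phi^2}{t^2}\,dt=1+\int_1^{t_*}(\Phi')^2dt.
\]
Set $f_k=\Phi(\min(k+1,t_*))$. We have $1-\beta_k\ge\psi/t$ for $t\ge k+1$. Together with the Cauchy--Schwarz inequality on each interval $[k+1,k+2]$, this gives
\[
\sum_{k\ge0}(1-\beta_k)(f_{k+1}^2-f_k^2)\ge1+\sum_{k\ge0}(f_{k+1}-f_k)^2.
\]
Subtracting \eqref{e:haz}, we obtain
\begin{equation}\label{e:force}
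\sum_{k\ge0}\Delta_k(f_{k+1}^2-f_k^2)\ge1.
\end{equation}

\emph{Step 3: the belief has moved by time $n$.} Only terms with $j=k+1\le n$ contribute to \eqref{e:force}. On $[1,t_*]$ we have $0\le\varphi(\log t)\le\log(R/t)$ and $|\varphi'|\le1$, so
\[
(\Phi^2)'=\varphi^2+2\varphi\varphi'\le(1+\log(R/t))^2.
\]
Also, by \eqref{e:basic}, \eqref{e:grow} and $\psi>1/4$,
\[
\Delta_{j-1}\le\frac{Y_j}j\le\frac{Y_n}j\Big(\frac{2j}R\Big)^{1/4}.
\]
The function $t^{-3/4}(1+\log(R/t))^2$ decreases on $(0,R]$. Comparing the sum with an integral and substituting $t=Re^{-s}$,
\[
1\le2^{1/4}Y_n\int_0^\infty e^{-s/4}(1+s)^2ds=2^{1/4}\cdot164\,Y_n\le200\,Y_n.
\]
As $n+1\le2R$, \eqref{e:grow} now gives
\begin{equation}\label{e:lm}
\tilde l_m\le400\Big(\frac R{m+1}\Big)^{\psi}
\end{equation}
for $m\ge n$. For $m<n$ this is trivial. The same bound holds for $\tilde l'_m$.

\emph{Step 4: all histories.} Apply Lemma~\ref{l:err}(b) with $m=m'=2^j-1$, so that $b\ge\psi2^{-j}$. By \eqref{e:lm} and $8\psi>2$,
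\[
\rho_{2^{j+4}}\le400(R/2^j)^\psi+e^{-2}\rho_{2^{j+3}}.
\]
Since $400+1100e^{-2}<550$, induction gives $\rho_{2^{j+3}}\le1100(R/2^j)^\psi$ for all $j\ge0$. By monotonicity, $\rho_k\le1100(16R/k)^\psi$ for $k\ge8$, and this is trivial for $k<8$. Lemma~\ref{l:err}(a) completes the proof.
\end{proof}

\section{Extremal information structures}

\subsection{Construction}

We prescribe the path $(\lambda_k)$ and solve for the signals. Given $0<d_k\le d_{k-1}$ and $z\ge0$, let
\[
r_k(z)=\frac{e^{z+d_k}-1}{e^{z+d_{k-1}}-1}\in(0,1].
\]
If $\alpha_j=e^{d_j}\beta_j$ for $j=k-1,k$, then direct rearrangement shows that
\begin{equation}\label{e:atom}
\beta_{k-1}=r_k(z)\beta_k\quad\Longleftrightarrow\quad\alpha_k-\alpha_{k-1}=e^{-z}(\beta_k-\beta_{k-1}).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{t:hardy}(b)}]
Let $w$ be a Hardy weight. Fix $n\ge2$ and put $v_k=(1-1/n)w_k$. Define $x_0=0$, $x_1=1$ and $x_{k+1}=(2-v_k)x_k-x_{k-1}$.

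This sequence is strictly increasing. Indeed, let $j\ge1$ be the first index with $x_{j+1}\le x_j$, if there is one. Summation by parts gives
\[
\sum_{k=1}^j(x_k-x_{k-1})^2=\sum_{k=1}^jv_kx_k^2+x_j(x_{j+1}-x_j)\le\Big(1-\frac1n\Big)\sum_{k=1}^jw_kx_k^2,
\]
which contradicts Hardy's inequality for $f_k=x_{\min(k,j)}$. The sequence is also concave, since $v_k\ge0$.

Let $\lambda_k=\delta x_k$ and $d_k=\lambda_{k+1}-\lambda_k$, with $\delta>0$ so small that $\lambda_n<1$. Put
\[
\beta_n=\frac{1-e^{-1}}{e^{d_n}-e^{-1}},\qquad\beta_{k-1}=r_k(\lambda_{k-1})\beta_k\ \ (1\le k\le n),\qquad\alpha_k=e^{d_k}\beta_k.
\]
Then $1-\alpha_n=e^{-1}(1-\beta_n)$. Let $X$ take the following values, with the following masses under $(P^H,P^L)$:
\begin{itemize}
\item $d_0$, with masses $(\alpha_0,\beta_0)$;
\item $-\lambda_{k-1}$, with masses $(\alpha_k-\alpha_{k-1},\ \beta_k-\beta_{k-1})$, for $1\le k\le n$;
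\item $-1$, with masses $(1-\alpha_n,\ 1-\beta_n)$.
\end{itemize}
By \eqref{e:atom}, each value of positive mass equals its own log-likelihood ratio, so this defines a pair. Its unanimous history has the prescribed $\lambda_k,\alpha_k,\beta_k$ for $k\le n$. As $\delta\to0$,
\[
\frac{\alpha_{k-1}}{\alpha_k}=e^{d_{k-1}-d_k}r_k(\lambda_{k-1})\longrightarrow\frac{x_{k-1}+x_{k+1}-x_k}{x_k}=1-v_k\qquad(1\le k\le n).
\]
Let $n\to\infty$ and take a diagonal sequence.
\end{proof}

\begin{lem}\label{l:real}
Let $d_0>d_1>\cdots$ tend to $0$, with $d_1\le d_0/2$ and $\lambda_k=\sum_{j<k}d_j\to\infty$. There is a symmetric pair with unbounded beliefs whose unanimous history follows $(\lambda_k)$, and for which $\beta_0<1/2$ and
\[
\frac{\beta_{k-1}}{\beta_k}\le1-\frac{d_{k-1}-d_k}{\lambda_k}\qquad(k\ge2).
\]
\end{lem}

\begin{proof}
For $k\ge2$ let $s_k=1-(d_{k-1}-d_k)/\lambda_k\in(0,1)$. By strict convexity,
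\[
r_k(\lambda_{k-1})=\frac{e^{s_k\lambda_k}-1}{e^{\lambda_k}-1}<s_k.
\]
So we may choose $z_k\in(\lambda_{k-1},\lambda_k)$ with $r_k(z_k)<s_k$. Moreover
\[
0<1-r_k(z_k)=\frac{1-e^{-(d_{k-1}-d_k)}}{1-e^{-z_k-d_{k-1}}}\le\frac{d_{k-1}-d_k}{1-e^{-d_0}},
\]
which is summable. For $k\ge1$ put $\beta_k=\prod_{j>k}r_j(z_j)$ and $\alpha_k=e^{d_k}\beta_k$. Both sequences tend to 1, and by \eqref{e:atom} both are strictly increasing.

Next put $\beta_0=1/(1+e^{d_0})$ and $\alpha_0=1-\beta_0=e^{d_0}\beta_0$. Summing \eqref{e:atom} over $k\ge2$ gives $1-\alpha_1<e^{-d_0}(1-\beta_1)$, whereas $1-\alpha_0=e^{-d_0}(1-\beta_0)$. Also
\[
\alpha_1-\beta_1<1-e^{-d_1}\le1-e^{-d_0/2}<\tanh(d_0/2)=\alpha_0-\beta_0.
\]
Together these give $e^{-d_0}(\beta_1-\beta_0)<\alpha_1-\alpha_0<\beta_1-\beta_0$. Hence $\beta_1>\beta_0$, and $\alpha_1-\alpha_0=e^{-z_1}(\beta_1-\beta_0)$ for some $z_1\in(0,\lambda_1)$.

For $k\ge1$ set
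\[
P^L(X=-z_k)=P^H(X=z_k)=\beta_k-\beta_{k-1},\qquad P^H(X=-z_k)=P^L(X=z_k)=\alpha_k-\alpha_{k-1}.
\]
The total mass in each state is $(1-\beta_0)+(1-\alpha_0)=1$, and each value equals its own log-likelihood ratio. Since $\lambda_{k-1}<z_k<\lambda_k$, no tie occurs on either unanimous history, and both histories have the prescribed transitions. Beliefs are unbounded because $z_k\to\infty$.
\end{proof}

\begin{lem}\label{l:ex}
Let $\psi>1/4$ be such that $R\ge4e^{16}$. Put $n=\lfloor e^{-16}R\rfloor-1$, and let $\kappa\in[\psi,2]$. There is a symmetric $(\psi,1)$-corrective pair with unbounded beliefs for which
\[
\beta_0<\tfrac12,\qquad d_0\le16n^{-1/4},\qquad\lambda_n\le16,\qquad e^{-d_k}=1-\frac\kappa{k+1}\ \ (k\ge n).
\]
\end{lem}

\begin{proof}
The hypothesis gives $\psi<1/2$ and $n\ge3$. On $[1,n+1]$ let $G(t)=\sqrt t\,\sin(\omega s)$, where $s=12+\log t$. Then $12\le s\le\pi/\omega-4$, so $G>0$ and $G''=-\psi G/t^2$. Using $\cot x\le1/x$ on $(0,\pi)$, at $x=\omega s$ and at $x=\pi-\omega s$, we get
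\begin{equation}\label{e:G}
\frac14\le\frac{tG'}{G}=\frac12+\omega\cot(\omega s)\le\frac7{12}.
\end{equation}
Thus $G$ is increasing and strictly concave. The function $G/t^2$ is convex, because
\[
t^4(G/t^2)''=(6-\psi)G-4tG'>0.
\]

Let $\lambda_0=0$ and $\lambda_k=\delta G(k)$ for $1\le k\le n+1$. Let $d_k=-\log(1-\kappa/(k+1))$ for $k\ge n$. Choose $\delta>0$ so that the two prescriptions agree on $d_n$. By \eqref{e:G}, $G(2)\le2^{7/12}G(1)<\frac32G(1)$, so $d_1\le d_0/2$. For $2\le k\le n$, Jensen's inequality gives
\[
d_{k-1}-d_k=\delta\psi\int_{-1}^1(1-|u|)\frac{G(k+u)}{(k+u)^2}\,du\ \ge\ \frac{\psi\lambda_k}{k^2}.
\]
So Lemma~\ref{l:real} applies. For $2\le k\le n$ its pair satisfies
\[
\frac{\beta_{k-1}}{\beta_k}\le1-\frac\psi{k^2}\le1-\frac{\psi}{k(k+1-\psi)}=\frac{1-\psi/k}{1-\psi/(k+1)}.
\]
For $k\ge n$ we have $\beta_k\le e^{-d_k}\le1-\psi/(k+1)$. Downward induction extends $\beta_k\le1-\psi/(k+1)$ to all $k\ge1$, and $\beta_0<1/2<1-\psi$. So the pair is corrective.

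Finally, by concavity and \eqref{e:G},
\[
\frac{\lambda_{n+1}}{4(n+1)}\le\delta G'(n+1)\le d_n\le\frac2{n-1}.
\]
Hence $\lambda_{n+1}\le16$. By \eqref{e:G} again, $d_0=\lambda_1\le\lambda_{n+1}(n+1)^{-1/4}$.
\end{proof}

\subsection{Lower bounds on the time to learn}

In these examples the initial herd is likely to end early, so we must also count the mistakes made in later runs.

\begin{lem}\label{l:low}
Every symmetric $(1/4,1)$-corrective pair satisfies $P(N\ge k)\ge c\,\tilde l_k$ for all $k\ge1$.
\end{lem}

\begin{proof}
If $d_0>1/16$, then $P(N\ge k)\ge B_k\ge\Delta_0\tilde l_k\ge\tanh(1/32)\,\tilde l_k$ by Lemma~\ref{l:run}(a).

Suppose $d_0\le1/16$. We have $\tilde l_j\le B_j/\Delta_0\to0$, and so $\rho_j\to0$ by Lemma~\ref{l:err}(b). Let $m\ge1$ be the largest index with $\lambda_m\le1/16$. Then $\lambda_m\ge\lambda_{m+1}/2>1/32$. Since $\Delta_m\le d_{m-1}\le\lambda_m/m$ and $1-\beta_m\ge1/(8m)$,
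\begin{equation}\label{e:over}
\frac{1-\alpha_m}{1-\beta_m}=1-\frac{\Delta_m}{1-\beta_m}\ge1-8\lambda_m\ge\frac12.
\end{equation}

Let $\sigma$ be the first time at which $|\Lambda_\sigma|\ge\lambda_m$. It is almost surely finite because $\rho_j\to0$. From a level $|\Lambda|<\lambda_m$, an action on the side favored by the public belief moves $\Lambda$ outward by at most $d_0$. An action on the other side moves it the other way by at most $\log2$, by \eqref{e:over} and the monotonicity of $(1-\alpha)/(1-\beta)$. Therefore $y=|\Lambda_\sigma|$ lies in $[1/32,\log2]$.

Condition on the history up to $\sigma$, and say $\Lambda_\sigma=y$. The probability that the state is $L$ and the next $k$ actions all equal 2 is $q_\sigma B_k(y)$. By both parts of Lemma~\ref{l:run},
\[
q_\sigma B_k(y)=q_\sigma A_k(y)e^{-y_k}\ge\tfrac12(1-e^{-y})e^{-y-d_0}\,\tilde l_k\ge c\,\tilde l_k.
\]
The case $\Lambda_\sigma=-y$ is the same.
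\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}(a) and (c)}]
(a) The pairs of Lemma~\ref{l:ex} are $(\psi,1)$-corrective for every $\psi\le1/4$. As their own parameter decreases to $1/4$, we have $n\to\infty$ and $d_0\to0$. The laws of the first $k$ signals in the two states are within total variation distance $k\Delta_0\le kd_0$. Hence $P(T>k)\ge\rho_k\ge(1-kd_0)/2$, which tends to $1/2$.

(c) By Lemma~\ref{l:low}, it suffices to find a symmetric $(\psi,1)$-corrective pair with unbounded beliefs and $\tilde l_k\ge c\min\{1,(R/k)^\psi\}$. We use the inequality $1-\psi/j\ge(1-1/j)^\psi$.

If $R\ge4e^{16}$, take the pair of Lemma~\ref{l:ex} with $\kappa=\psi$. Then $\tilde l_k\ge e^{-16}$ for $k\le n$, and for $k>n$,
\[
\tilde l_k=\tilde l_n\prod_{j=n+1}^k\Big(1-\frac\psi j\Big)\ge e^{-16}\Big(\frac nk\Big)^\psi.
\]
This suffices, since $n\ge e^{-16}R/2$.

If $R<4e^{16}$, apply Lemma~\ref{l:real} with $d_0=2$ and $e^{-d_k}=1-\psi/(k+1)$ for $k\ge1$. The pair is corrective by \eqref{e:basic} and $\beta_0<1/2\le1-\psi$. It has $\tilde l_k\ge e^{-2}k^{-\psi}$, which suffices because $R$ is bounded.
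\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:unan}, upper bound}]
Fix the horizon $k$. For the pairs of Lemma~\ref{l:ex},
\[
P(T_1>k)=e^{\lambda_k}B_k\le\frac{e^{kd_0}}2\prod_{j=2}^k\Big(1-\frac1{4j}\Big)\le\frac{e^{kd_0}}2\Big(\frac2{k+1}\Big)^{1/4}.
\]
Since $2^{1/4}/2<3/5$, it is enough to take $d_0$ small.
\end{proof}

\section{Efficiency}

\begin{proof}[\textbf{Proof of Theorem \ref{t:eff}(a)}]
We may assume $E[\tau]<\infty$. Let $J=\sum_{k\ge0}\tilde l_k\ge1$, and define $J'$ likewise. We have $N\le T$, and Lemma~\ref{l:err}(a) gives $E[T]\le1+2E[N]$. So it suffices to prove
\[
J,J'\le C\,E[\tau]^{4/3}\qquad\text{and}\qquad E[N]\le C(J+J').
\]

\emph{Step 1: the bound on $J$.} Let $A_\infty=\lim_kA_k\ge\Delta_0$. Then $2E[\tau]\ge\sum_kB_k\ge A_\infty J$, so $J$ is finite. For $n=\lceil2J\rceil\le3J$ we have $\tilde l_n\le J/(n+1)\le1/2$. By Lemma~\ref{l:run}(a), \eqref{e:An} and $\alpha_0>1/2$,
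\[
A_\infty\ge A_n-B_n\ge\tfrac12A_n\ge\tfrac1{20}(3J)^{-1/4}.
\]
Thus $E[\tau]\ge cJ^{3/4}$, and likewise for $J'$.

\emph{Step 2: the bound on $E[N]$ when $d_0\le1$.} For $j\ge0$ let $n_j$ be the number of indices $i$ with $\lambda_i\in[j+2,j+4)$. Let $m$ be the first index with $\lambda_m\ge j+2$, which exists because $J<\infty$. Then $\lambda_m<j+3$, and all later steps are at most $d_m$, so $n_j\ge1/d_m$. Hence
\[
1-\beta_m\ge1-e^{-d_m}\ge\frac{d_m}2\ge\frac1{2n_j}.
\]
Define $n'_j$ and $m'$ in the same way. Whenever $e^{-j-1}<\rho_k\le e^{-j}$, Lemma~\ref{l:err}(b) gives
\[
\rho_k-\rho_{k+1}\ge\frac{e^{-j-1}-e^{-j-2}}{2(n_j+n_j')}\ge\frac{e^{-j}}{9(n_j+n'_j)}.
\]
So there are at most $9(n_j+n_j')$ such $k$. Each index $i$ is counted in at most two of the $n_j$, and for these $e^{-j}\le e^4\tilde l_i$. Therefore
\[
E[N]=\sum_{k\ge1}\rho_k\le9\sum_{j\ge0}e^{-j}(n_j+n'_j)\le18e^4(J+J').
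\]

\emph{Step 3: the bound on $E[N]$ when $d_0>1$.} In state $L$, $N$ is the total length of the runs of action 2. The initial run contributes $\sum_{k\ge1}B_k\le J$ to $E^L[N]$. Every other run begins at a finite history $g$ whose last two actions are $1,2$. If $y>0$ is the public log-likelihood ratio at $g$, then by Lemma~\ref{l:run}(b) that run contributes
\[
P^H(g)\sum_{j\ge0}B_j(y)\le P^H(g)\sum_{j\ge0}e^{-y_j}\le P^H(g)\,e^{d_0}J.
\]
The sum $\sum_gP^H(g)$ is the expected number of switches from 1 to 2 in state $H$. It is at most $P^H(a_1=1)$ plus the expected number of switches from 2 to 1 in that state. We have $P^H(a_1=1)\le1-\Delta_0$. By Lemma~\ref{l:run}(a), in state $H$ each run of action 2 lasts forever with conditional probability at least $\Delta_0$. As $\Delta_0=\tanh(d_0/2)$,
\[
\sum_gP^H(g)\le(1-\Delta_0)+\frac{1-\Delta_0}{\Delta_0}\le\frac4{e^{d_0}-1}.
\]
Hence $E^L[N]\le J+4Je^{d_0}/(e^{d_0}-1)\le8J$. In the same way $E^H[N]\le8J'$.
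\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:eff}(b)}]
Take the pairs of Lemma~\ref{l:ex} with $\kappa=2$, and let $\psi\downarrow1/4$, so that $n\to\infty$. Since they are corrective, $B_k\le(k+1)^{-1/4}$ for all $k$. For $k>n$,
\[
B_k\le B_n\prod_{j=n+1}^k\Big(1-\frac2j\Big)=B_n\frac{n(n-1)}{k(k-1)}.
\]
Therefore
\[
E[\tau]=\sum_{k\ge0}B_k\le\tfrac43(n+1)^{3/4}+n^{3/4}\le3n^{3/4}.
\]
On the other hand, Lemma~\ref{l:low} and $\lambda_n\le16$ give $E[N]\ge nP(N\ge n)\ge cn$. Thus $E[N]\ge c\,E[\tau]^{4/3}$, and $E[\tau]\to\infty$ by part (a).
\end{proof}

\end{document}
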